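# Hoffman-Wielandt type inequalities hold, and Weyl's inequalities can fail, for quaternion matrices over ordered algebras

Claude

*Autonomous unpublished manuscript*

## Abstract

Ling, He, Qi and Feng proved von Neumann and Hoffman-Wielandt type inequalities for dual quaternion matrices. We study how far these can be strengthened when the dual numbers are replaced by an arbitrary finite-dimensional totally ordered commutative real algebra. The matrices concerned, including their sum or difference, are assumed to have singular value decompositions or unitary diagonalizations. Under this assumption both inequalities remain true, and we prove the Hoffman-Wielandt inequality for sums of $p$th powers, for every integer $p\ge2$. We then construct an algebra of dimension 24 over which the analogous bounds in the trace norm and the spectral norm are false. Over the same algebra, for each order $n\ge4$, all but three of Weyl's inequalities are false. It follows that these Weyl inequalities have no division-free sum-of-squares proof for real matrices, even with case distinctions. The failures do not occur over the dual numbers themselves.

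## 1 Introduction

The spectral theory of dual quaternion matrices rests on the total order of the dual numbers used by Qi, Ling and Yan [16], and on the unitary decompositions of Qi and Luo [17]. A minimax principle and a Fan-Hoffman inequality were obtained in [12]. Singular value inequalities were studied in [10], and unitarily invariant norms in [2]. Ling, He, Qi and Feng [11] introduced the spectral norm and used the Fan-Hoffman inequality to prove a von Neumann type trace inequality. From it they derived a Hoffman-Wielandt type inequality for matrices with an appreciable difference. Algebras with higher-order infinitesimals also appear in kinematics [3].

These results suggest that a total order on the scalars is enough for the classical perturbation theory, once the necessary decompositions exist. We test this on Mirsky's strengthening [15] of the Hoffman-Wielandt inequality,

$$\sum_i|\sigma_i(A)-\sigma_i(B)|^p\le\sum_i\sigma_i(A-B)^p,\tag{1}$$

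where for $p=\infty$ the power sums are replaced by maxima. Suppose that $A$, $B$ and $A-B$ all have singular value decompositions. We prove that, among the exponents $p\in\{1,2,3,\dots,\infty\}$, **inequality (1) holds over every finite-dimensional totally ordered commutative real algebra if and only if $2\le p<\infty$** (Theorems 4.4 and 5.3). The counterexamples have $A-B$ appreciable, as in [11, Theorem 5.1], and use one explicit algebra of dimension 24.

Over that algebra, consider Weyl's inequality

$$\lambda_{i+j-1}(X+Y)\le\lambda_i(X)+\lambda_j(Y)\tag{2}$$

for unitarily diagonalizable Hermitian matrices $X,Y,X+Y$ of order $n\ge4$. We show that it is valid only for $(i,j)=(1,1),(1,n),(n,1)$ (Theorem 5.4). The Fan-Hoffman inequality, on which the proof in [11] relies, fails as well. If the algebra may depend on $n$, two matrices with only two nonzero eigenvalues each can have a sum with $n$ positive eigenvalues.

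The closest work on the algebraic side begins with Henriksen and Isbell [7], who found totally ordered rings violating lattice-ring identities valid in all ordered fields. Further examples are due to Isbell [9], to Evans, Konikoff, Madden, Mathis and Whipple [4], who use truncated numerical semigroups, and to Madden [13]. Our algebra is of this kind, and the idea of modifying a truncated semigroup algebra near the truncation level comes from that literature. To our knowledge, the failure of eigenvalue inequalities over such rings and the validity of (1) over them for $p>2$ are both new.

Section 2 collects preliminaries. Section 3 treats the trace inequality, Section 4 proves (1) for integers $p\ge2$, and Section 5 gives the counterexamples. Section 6 concludes the paper.

## 2 Preliminaries

### 2.1 Ordered algebras

An *ordered algebra* is a nonzero finite-dimensional commutative unital real algebra $R$ with a translation-invariant total order in which products of nonnegative elements are nonnegative.

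Such an algebra has no nontrivial idempotent $e$: we may assume $0\le e\le1-e$, and then $e=e^2\le e(1-e)=0$. Moreover, $1+x^2$ is never nilpotent. Hence $R=\mathbb R\oplus\mathfrak m$ with $\mathfrak m$ a nilpotent ideal. We write $x_{\sf st}$ for the real component of $x$. We call $x$ *appreciable* if $x_{\sf st}\ne0$, and *infinitesimal* otherwise. An infinitesimal is smaller in absolute value than every positive real number. Appreciable elements are invertible, and the positive ones have positive square roots, by finite Taylor expansion.

For $h\ge0$ in $R$, write $x=O(h)$ if $|x|\le Kh$ for some real $K$, and $x=o(h)$ if $|x|\le\kappa h$ for every real $\kappa>0$. No limit is involved, and $K$ may depend on all the data. For $x,y\ge0$, write $x\asymp y$ if $x=O(y)$ and $y=O(x)$. Every element is $O(1)$, and $o(h)O(h')=o(hh')$, even when $hh'=0$.

If $h>0$ and $x=O(h)$, there is a unique real number $[x]$ with $x=[x]h+o(h)$, namely $\sup\{t\in\mathbb R:th\le x\}$. We call it the *leading coefficient at scale $h$*. It is real-linear and monotone in $x$, and $[zx]=z_{\sf st}[x]$ for all $z\in R$.

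### 2.2 Quaternion matrices over an ordered algebra

Let $\mathbb H_R=\mathbb H\otimes_{\mathbb R}R$, where $\mathbb H$ denotes the quaternions. The dual quaternions correspond to $R=\mathbb R[\epsilon]/(\epsilon^2)$. The notation above applies componentwise to matrices over $\mathbb H_R$, and a matrix is appreciable if its standard part is nonzero. Let $\operatorname{Tr}X\in R$ be the scalar part of the trace. Then $\operatorname{Tr}XY=\operatorname{Tr}YX$, the number $\operatorname{Tr}NN^*$ is a sum of squares, and

$$NN^*=O(\operatorname{Tr}NN^*).\tag{3}$$

We call $A$ *diagonalizable* if $A=U\operatorname{diag}(a)U^*$ with $U$ unitary and $a_1\ge\dots\ge a_n$ in $R$. The eigenvalues $\lambda_i(A)=a_i$ are well defined. Indeed, if $\operatorname{diag}(a)U=U\operatorname{diag}(b)$, then $(u_{ij})_{\sf st}=0$ unless $a_i=b_j$. The rows and columns of $U_{\sf st}$ are unit vectors, so each value occurs equally often in $a$ and in $b$.

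A singular value decomposition (SVD) is a factorization $A=U\Sigma V^*$, with $U,V$ unitary and $\Sigma$ rectangular diagonal with entries $\sigma_1(A)\ge\sigma_2(A)\ge\dots\ge0$ in $R$. In that case

$$\widetilde A=\begin{pmatrix}0&A\\A^*&0\end{pmatrix}$$

is diagonalizable, and its eigenvalues are the $\pm\sigma_i(A)$ together with zeros. Over a general $R$ these decompositions need not exist, so their existence is always a hypothesis.

A *subspace* of $\mathbb H_R^n$ is the right span of vectors whose standard parts are linearly independent. By the Gram-Schmidt process, every chain of subspaces has an adapted orthonormal basis. We write $\Pi(V)$ for the orthogonal projection onto $V$, and $T\ominus V$ for the orthogonal complement of $V$ in $T$. We need the following fact.

**(T)** If $V,W\subseteq T$ are subspaces and $V_{\sf st}+W_{\sf st}=T_{\sf st}$, then $V\cap W$ is a subspace with standard part $V_{\sf st}\cap W_{\sf st}$.

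To see this, note that the projection $V\to T\ominus W$ has a surjective standard part. Its matrix therefore has an invertible square submatrix containing all its rows, and its kernel is a graph.

Finally, $\prec$ denotes majorization of real vectors. For ordinary Hermitian matrices, Lidskii's theorem says that $\lambda(A)-\lambda(B)\prec\lambda(A-B)$. The pinching inequality says that the eigenvalues of a block diagonal part of $C$ are majorized by those of $C$. See [1] for both. They extend to $\mathbb H$ through the complex representation [18], which repeats each eigenvalue twice.

## 3 von Neumann type trace inequality

The trace inequality follows from a classical summation by parts (compare [5, 14]). We record the identity behind it, since we need its equality case.

**Lemma 3.1.** *Let $A,B$ be diagonalizable of order $n$, with eigenvalues $a,b$. Let $P_k,Q_k$ be the projections onto the spans of their first $k$ eigenvectors. Then*

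$$\sum_ia_ib_i-\operatorname{Tr}AB=\sum_{k,l<n}(a_k-a_{k+1})(b_l-b_{l+1})\,w_{kl},$$

*where $w_{kl}=\min(k,l)-\operatorname{Tr}P_kQ_l\ge0$. If $R=\mathbb R$ and $w_{kl}=0$, the ranges of $P_k$ and $Q_l$ are nested.*

*Proof.* Substitute $A=a_nI+\sum_{k<n}(a_k-a_{k+1})P_k$ and the same expansions of $B$, $\operatorname{diag}(a)$ and $\operatorname{diag}(b)$. For $k\le l$ we have $w_{kl}=\operatorname{Tr}NN^*$ with $N=(I-Q_l)P_k$. The case $l\le k$ is symmetric. ∎

**Theorem 3.2.** *Over any ordered algebra, diagonalizable matrices satisfy $\operatorname{Tr}AB\le\sum_i\lambda_i(A)\lambda_i(B)$. Matrices of equal size having SVDs satisfy*

$$\operatorname{trace}(A^*B+B^*A)\le2\sum_i\sigma_i(A)\sigma_i(B).$$

*Proof.* Apply Lemma 3.1 to $A,B$ and to $\widetilde A,\widetilde B$, respectively. ∎

## 4 Hoffman-Wielandt type inequality

For $p=2$, inequality (1) follows from Theorem 3.2 by expanding the squares. For $p>2$ the usual proof goes through Lidskii's theorem, which is false over the algebra of Section 5. We instead show that either the inequality has room to spare at leading order, or the matrices split into smaller blocks with a controlled error.

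Write $(l,v]=\{l+1,\dots,v\}$. Over a field, the inequality $\rho\ge0$ in the next lemma is the principle of Hersch and Zwahlen [8], and the splitting in the case of equality is also known; see [6].

**Lemma 4.1.** *Let $X$ be diagonalizable with eigenvalues $x_1\ge\dots\ge x_n$, and let $F_j$ be the span of its first $j$ eigenvectors. Let $J$ be a disjoint union of intervals $(l_t,v_t]$. Let $V_t\subseteq F_{v_t}$ be subspaces of dimensions $v_t-l_t$ whose standard parts form a direct sum, and put $V=\sum_tV_t$. Then*

$$\rho:=\operatorname{Tr}\Pi(V)X-\sum_{i\in J}x_i\ge0.$$

*The compressions of $X$ to $V$ and $V^\perp$ differ by $O(\rho)$ from diagonalizable matrices with eigenvalues $(x_i)_{i\in J}$ and $(x_i)_{i\notin J}$, respectively.*

*Proof.* Number the intervals in increasing order. Put $P=\Pi(V)$, $P_j=\Pi(F_j)$, $r_j=|J\cap(0,j]|$ and $w_j=\operatorname{Tr}PP_j-r_j$. Summation by parts gives

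$$\rho=\sum_{j<n}(x_j-x_{j+1})w_j.\tag{4}$$

The space $F_j$ contains every $V_t$ with $v_t\le j$. If $l_t<j<v_t$, then $V_t$ and $F_j$ both lie in $F_{v_t}$, so their standard parts meet in dimension at least $j-l_t$. Thus $\dim(V_{\sf st}\cap(F_j)_{\sf st})\ge r_j$. Call $j$ *regular* if equality holds. If $j$ is not regular, then $(w_j)_{\sf st}\ge1$, and every matrix is $O(w_j)$.

Suppose that $j$ is regular. If $l_t<j<v_t$ for some $t$, then (T) applies to $V_t,F_j\subseteq F_{v_t}$. Hence, whether or not such a $t$ exists, $V\cap F_j$ contains a subspace $S_j$ of dimension $r_j$. Extend a basis of $S_j$ to a basis of $V$ and to a basis of $F_j$. By regularity, all these vectors together have independent standard parts. Therefore $S_j=V\cap F_j$, and $T_j=V+F_j$ is a subspace of dimension $|J|+j-r_j$. We have

$$PP_jP-\Pi(S_j)=P\,\Pi(F_j\ominus S_j)\,P,$$

$$\Pi(T_j\ominus V)-(I-P)P_j(I-P)=(I-P)\,\Pi(T_j\ominus F_j)\,(I-P).$$

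Both matrices have the form $NN^*$ and have trace $w_j$. So $w_j\ge0$, and both are $O(w_j)$ by (3). Now (4) gives $\rho\ge0$.

As $j$ runs through the regular indices, the $S_j$ form a chain in $V$. Take an adapted orthonormal basis of $V$ and, for every $j$, let $E_j$ project onto its first $r_j$ vectors. Then $PP_jP-E_j=O(w_j)$ for all $j$. By (4),

$$PXP=x_nP+\sum_{j<n}(x_j-x_{j+1})E_j+O(\rho).$$

On $V$, the main term is diagonal in the chosen basis, with entries $(x_i)_{i\in J}$. The same argument, with the chain $T_j\ominus V$ and the ranks $j-r_j$, applies to $V^\perp$. ∎

Let $\eta\ge0$. We call a triple $(a,b,c)$ of nonincreasing vectors in $R^n$ *$\eta$-admissible* if they are the eigenvalues of diagonalizable matrices $A,B,C$ with $A-B-C=O(\eta)$. We always put $d=a-b$.

**Lemma 4.2.** *Let $(a,b,c)$ be $\eta$-admissible. Let $h\ge0$ satisfy $c_1-c_n=O(h)$ and $\eta=O(h)$.*

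*(a) For all $i$, $d_i-c_n=O(h)$.*

*Assume further that $h>0$ and $\eta=o(h)$, and put $c_i'=[c_i-c_n]$ and $d_i'=[d_i-c_n]$ at scale $h$.*

*(b) We have $d'\prec c'$.*

*(c) Suppose that $d'$ is a permutation of $c'$ and that $c_k'>c_{k+1}'$. Put $J=\{i:d_i'\ge c_k'\}$ and $L=\sum_{i\le k}c_i-\sum_{i\in J}d_i$. Then $L\ge-O(\eta)$. Moreover, both $(a_J,b_J,c_{(0,k]})$ and $(a_{J^c},b_{J^c},c_{(k,n]})$ are $(|L|+\eta)$-admissible.*

*Proof.* After subtracting $c_nI$ from $A$ and $C$ and changing basis, we may assume that $c_n=0$, $A=\operatorname{diag}(a)$ and $B=U\operatorname{diag}(b)U^*$. Then $A-B=O(h)$ and

$$((A-B)U)_{ij}=(a_i-b_j)u_{ij}.\tag{5}$$

(a) Call two elements of $R$ equivalent if their difference is $O(h)$. The classes are convex. By (5), $(u_{ij})_{\sf st}=0$ unless $a_i$ and $b_j$ are equivalent. Since $U_{\sf st}$ is unitary, each class contains equally many entries of $a$ and of $b$. Both vectors are nonincreasing, so $a_i$ is equivalent to $b_i$ for every $i$.

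(b) The classes divide $(0,n]$ into intervals, and $U_{\sf st}$ is block diagonal for this partition. For each class that occurs, choose an element $z$ in it and a real number $\gamma$. For the indices of that class put

$$a_i'=[a_i-z]+\gamma,\qquad b_i'=[b_i-z]+\gamma.$$

We take the numbers $\gamma$ so far apart that $a'$ and $b'$ are nonincreasing. Note that $a'-b'=d'$.

Let $A'=\operatorname{diag}(a')$ and $B'=U_{\sf st}\operatorname{diag}(b')U_{\sf st}^*$. Taking leading coefficients in (5) shows that $A'-B'$ is the block diagonal part of $[A-B]=[C]$. The eigenvalues of $[C]$ are $c'$. By Lidskii's theorem and the pinching inequality,

$$d'\prec\lambda(A'-B')\prec c'.$$

(c) Let $F_j,G_j$ be the spans of the first $j$ eigenvectors of $A,B$. By hypothesis the three vectors just displayed have the same Euclidean norm. Hence $\operatorname{Tr}A'B'=\sum_ia_i'b_i'$. By Lemma 3.1, $(F_v)_{\sf st}$ and $(G_l)_{\sf st}$ are nested whenever $a_v'>a_{v+1}'$ and $b_l'>b_{l+1}'$.

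Write $J$ as a union of maximal intervals $(l_t,v_t]$, in increasing order. If $v_t<n$, then $d'_{v_t}>d'_{v_t+1}$, which forces $a'_{v_t}>a'_{v_t+1}$. If $l_t>0$, then $d'_{l_t}<d'_{l_t+1}$, which forces $b'_{l_t}>b'_{l_t+1}$. Consequently

$$(G_{l_1})_{\sf st}\subseteq(F_{v_1})_{\sf st}\subseteq(G_{l_2})_{\sf st}\subseteq(F_{v_2})_{\sf st}\subseteq\cdots.$$

By (T), each $V_t=F_{v_t}\cap G_{l_t}^\perp$ is a subspace of dimension $v_t-l_t$, and the standard parts of these subspaces are mutually orthogonal. Put $V=\sum_tV_t$. We apply Lemma 4.1 three times:

- to $A$, with the intervals $(l_t,v_t]$ and the spaces $V_t$;
- to $-B$, with the intervals $(n-v_t,n-l_t]$ and the spaces $V_t$;
- to $-C$, with the single interval $(n-k,n]$ and the space $V$.

The three nonnegative numbers $\rho$ have the sum

$$L+\operatorname{Tr}\Pi(V)(A-B-C)=L+O(\eta).$$

So $L\ge-O(\eta)$, and each of the three is $O(|L|+\eta)$. Compressing $A-B-C=O(\eta)$ to $V$ and to $V^\perp$ gives the last assertion. ∎

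Fix an integer $p\ge2$. For $x,y\in R$ put

$$f(x)=|x|^p,\qquad g(x)=px|x|^{p-2},\qquad D(y,x)=f(y)-f(x)-g(x)(y-x).$$

Then $g$ is nondecreasing and, with $m=\max(|x|,|y|)$,

$$0\le D(y,x)\asymp m^{p-2}(y-x)^2,\qquad|g(y)-g(x)|\asymp m^{p-2}|y-x|.\tag{6}$$

For $x,y\ge0$ these statements follow from

$$D(y,x)=(y-x)^2\sum_{j=0}^{p-2}(j+1)x^jy^{p-2-j},\qquad g(y)-g(x)=p(y-x)\sum_{j=0}^{p-2}x^jy^{p-2-j}.$$

The case $x,y\le0$ is symmetric. For opposite signs they follow from $|y-x|\asymp m$ and $D(y,x)=|y|^p+(p-1)|x|^p+p|x|^{p-1}|y|$.

**Proposition 4.3.** *Let $(a,b,c)$ be $\eta$-admissible. Put $s=c_1-c_n$ and $M=\eta+\max_i|c_i|$. Then*

$$\Phi:=\sum_if(c_i)-\sum_if(d_i)-g(c_n)\sum_i(c_i-d_i)\ \ge\ -O\big(M^{p-2}(s+\eta)\eta\big).$$

*Proof.* We use induction on $n$ and distinguish three cases.

*Case 1: $s=O(\eta)$.* This includes $n=1$. Lemma 4.2(a) with $h=\eta$ gives $d_i-c_n=O(\eta)$. By (6),

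$$\Phi=\sum_iD(c_i,c_n)-\sum_iD(d_i,c_n)\ge-O(M^{p-2}\eta^2).$$

In the remaining cases $s>0$ and $\eta=o(s)$, and we use Lemma 4.2 with $h=s$. Let $e$ be the nonincreasing rearrangement of $d$, and let $L_k=\sum_{i\le k}(c_i-e_i)$. By Lemma 4.2(b), $[L_k]\ge0$ and $[L_n]=0$. We also note that

$$x-c_n,\ y-c_n=O(s)\ \text{ and }\ [x-y]\ne0\quad\Longrightarrow\quad\max(|x|,|y|)\asymp M.\tag{7}$$

Indeed, $s\le2M$, $M\le|x|+O(s)$ and $s=O(|x-y|)$.

*Case 2: $d'$ is not a permutation of $c'$.* Summation by parts gives

$$\Phi=\sum_iD(c_i,e_i)+\sum_{k<n}\big(g(e_k)-g(e_{k+1})\big)L_k+\big(g(e_n)-g(c_n)\big)L_n.$$

Some $[c_i-e_i]$ is nonzero. By (6) and (7), the first sum is at least $\kappa M^{p-2}s^2$ for a real $\kappa>0$. Each remaining term is nonnegative up to $o(M^{p-2}s^2)$. Hence $\Phi\ge0$.

*Case 3: $d'$ is a permutation of $c'$.* Let $(k_{t-1},k_t]$, for $1\le t\le q$, be the maximal intervals on which $c'$ is constant. We have $q\ge2$, because $c_1'=1$ and $c_n'=0$. Put $z_t=c_{k_t}$ and $\Lambda=\sum_{t<q}|L_{k_t}|$. Then $\Lambda=o(s)$. Lemma 4.2(c), applied at each $k_t$, gives

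$$L_{k_t}\ge|L_{k_t}|-O(\eta)\qquad(t<q).\tag{8}$$

Now use Lemma 4.2(c) to split off the intervals one after another, starting from the top and keeping the scale $s$. At step $t$ the number $L$ is $L_{k_t}-L_{k_{t-1}}$, where $L_0=0$. The error thus stays $O(\Lambda+\eta)=o(s)$, and the lemma remains applicable.

We obtain $q$ triples of orders less than $n$, each $(\Lambda+\eta)$-admissible. Their difference vectors partition $d$, and in each of them the entries of $c$ differ by $o(s)$. By induction, their quantities $\Phi_t$ satisfy

$$\Phi_t\ge-o\big(M^{p-2}s(\Lambda+\eta)\big).\tag{9}$$

Another summation by parts gives

$$\Phi=\sum_t\Phi_t+\sum_{t<q}\big(g(z_t)-g(z_{t+1})\big)L_{k_t}.$$

By (6) and (7), $g(z_t)-g(z_{t+1})\asymp M^{p-2}s$. By (8), the last sum is therefore at least $\kappa M^{p-2}s\Lambda-O(M^{p-2}s\eta)$ for a real $\kappa>0$. This absorbs the term with $\Lambda$ in (9), and leaves $\Phi\ge-O(M^{p-2}s\eta)$. ∎

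**Theorem 4.4.** *Let $R$ be an ordered algebra and let $p\ge2$ be an integer. If $A$, $B$ and $A-B$ are diagonalizable over $\mathbb H_R$, then*

$$\sum_i|\lambda_i(A)-\lambda_i(B)|^p\le\sum_i|\lambda_i(A-B)|^p.$$

*If $A,B,A-B\in\mathbb H_R^{m\times n}$ have SVDs, then (1) holds.*

*Proof.* For the first assertion take $\eta=0$ in Proposition 4.3, and note that $\sum_i(c_i-d_i)=0$. For the second, apply the first to $\widetilde A$ and $\widetilde B$. ∎

## 5 Counterexamples to Weyl type inequalities

All matrices constructed in this section have entries in the ordered algebra itself, and their decompositions use orthogonal matrices.

### 5.1 The algebra

Let $S$ be a finite set of positive integers with $2\max S<3\min S$. Mark some unordered triples from $S$, repetitions allowed, subject to the following condition.

**(U)** Every pair contained in a marked triple is the only unordered pair from $S$ with its sum.

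Let $\Gamma$ consist of the integers below $4\min S$ that are sums of elements of $S$, including $0$. On the real vector space with basis $(\epsilon_u)_{u\in\Gamma}$, define

$$\epsilon_u\epsilon_v=\omega(u,v)\,\epsilon_{u+v},$$

where $\epsilon_w=0$ for $w\ge4\min S$. Here $\omega(u,v)=2$ if $\{u,v\}=\{s_1+s_2,s_3\}$ for some ordering $(s_1,s_2,s_3)$ of a marked triple, and $\omega(u,v)=1$ otherwise. Call a nonzero element positive if its nonzero coefficient of least index is positive.

**Lemma 5.1.** *This defines an ordered algebra with $\mathfrak m^4=0$.*

*Proof.* The product is commutative, with unit $\epsilon_0$. Consider three basis elements with positive indices. If the indices sum to at least $4\min S$, both bracketings vanish. Otherwise each index is below $2\min S$, and so lies in $S$. By (U), either bracketing then has coefficient 2 if the triple is marked, and coefficient 1 if it is not. This proves associativity.

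If two positive elements have least indices $u$ and $v$, their product is zero when $u+v\ge4\min S$. Otherwise it has least index $u+v$, with a positive coefficient. Finally, $\mathfrak m^4=0$ by the truncation. ∎

Let $\mathcal A$ be the algebra given by $S=\{10,11,13,14\}$ with the marked triples $\{10,10,13\}$ and $\{13,13,13\}$. Condition (U) holds because $20$, $23$ and $26$ each come from only one pair. Here

$$\Gamma=\{0,\ 10,11,13,14,\ 20,\dots,28,\ 30,\dots,39\},$$

so $\dim\mathcal A=24$. Its basis elements multiply like the powers of $\epsilon$ in $\mathbb R[\epsilon]/(\epsilon^{40})$, with three exceptions:

$$\epsilon_{10}\epsilon_{23}=\epsilon_{13}\epsilon_{20}=2\epsilon_{33},\qquad\epsilon_{13}\epsilon_{26}=2\epsilon_{39}.$$

With

$$\mu=\epsilon_{13},\qquad\nu=\epsilon_{11},\qquad x=(\epsilon_{10},\epsilon_{13})^\top,\qquad y=(\epsilon_{11},\epsilon_{14})^\top,\tag{10}$$

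we obtain the identity on which the examples rest:

$$\mu xx^\top-\nu yy^\top=\begin{pmatrix}2\epsilon_{33}&\epsilon_{36}\\\epsilon_{36}&2\epsilon_{39}\end{pmatrix}-\begin{pmatrix}\epsilon_{33}&\epsilon_{36}\\\epsilon_{36}&\epsilon_{39}\end{pmatrix}=\begin{pmatrix}\epsilon_{33}&0\\0&\epsilon_{39}\end{pmatrix}.\tag{11}$$

Over an ordered field, the left side could not have two positive eigenvalues. However, $x$ and $y$ are infinitesimal and cannot be normalized, so (11) is not yet a statement about three diagonalizable matrices. The next lemma turns it into one.

### 5.2 The matrices

**Lemma 5.2.** *Let $R$ be an ordered algebra with $\mathfrak m^4=0$. Let $\mu,\nu\in\mathfrak m$, $x,y\in\mathfrak m^{\oplus(n-2)}$ and $\beta\in\{2,-2\}$. There are diagonalizable matrices $X,Y$ of order $n$ whose eigenvalues, up to order, are*

$$X:\ \mu,-\nu,0,\dots,0,\qquad\qquad Y:\ \mu,\beta\nu,0,\dots,0,$$

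*and whose sum is the block diagonal matrix*

$$X+Y=\big(2\mu-2\mu x^\top x\big)\oplus\big((\beta-1)\nu+2\nu y^\top y\big)\oplus2\big(\mu xx^\top-\nu yy^\top\big).$$

*Proof.* Put $\tau=x^\top y$. For real parameters $(\xi,\xi',\zeta,\zeta')$ with $\zeta+\zeta'=\xi\xi'$, define

$$u=\begin{pmatrix}1-\frac12\xi^2x^\top x\\-\zeta\tau\\\xi x\end{pmatrix},\qquad v=\begin{pmatrix}-\zeta'\tau\\1-\frac12\xi'^2y^\top y\\\xi'y\end{pmatrix}.\tag{12}$$

Since $\mathfrak m^4=0$, we have $u^\top u=v^\top v=1$ and $u^\top v=(\xi\xi'-\zeta-\zeta')\tau=0$. So $u,v$ extend to an orthonormal basis of $R^n$. For the same reason,

$$\mu uu^\top=\mu\begin{pmatrix}1-\xi^2x^\top x&-\zeta\tau&\xi x^\top\\-\zeta\tau&0&0\\\xi x&0&\xi^2xx^\top\end{pmatrix},$$

$$\nu vv^\top=\nu\begin{pmatrix}0&-\zeta'\tau&0\\-\zeta'\tau&1-\xi'^2y^\top y&\xi'y^\top\\0&\xi'y&\xi'^2yy^\top\end{pmatrix}.$$

Choose two pairs $(u_1,v_1)$ and $(u_2,v_2)$ with the following parameters, where $r=1/\sqrt3$.

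| $\beta$ | $(\xi_1,\xi_1',\zeta_1,\zeta_1')$ | $(\xi_2,\xi_2',\zeta_2,\zeta_2')$ |
|---|---|---|
| $2$ | $(1,\ 2,\ \frac43,\ \frac23)$ | $(-1,\ 1,\ -\frac43,\ \frac13)$ |
| $-2$ | $(1,\ 2r,\ -4r,\ 6r)$ | $(-1,\ -r,\ 4r,\ -3r)$ |

Set

$$X=\mu u_1u_1^\top-\nu v_1v_1^\top,\qquad Y=\mu u_2u_2^\top+\beta\nu v_2v_2^\top.$$

In both rows of the table,

$$\xi_1+\xi_2=\zeta_1+\zeta_2=0,\qquad\xi_1^2+\xi_2^2=2,$$

$$\xi_1'=\beta\xi_2',\qquad\zeta_1'=\beta\zeta_2',\qquad\beta\xi_2'^2-\xi_1'^2=-2.$$

These relations give the stated sum. ∎

**Theorem 5.3.** *Over $\mathcal A$, inequality (1) fails for $p=\infty$ with matrices of order 4, and for $p=1$ with matrices of order 5. In both examples $A$ and $B$ are diagonalizable with positive appreciable eigenvalues, and $A-B$ is diagonal and appreciable.*

*Proof.* Apply Lemma 5.2 to (10) with $\beta=2$. By (11),

$$C:=X+Y=\operatorname{diag}\big(2\epsilon_{13}-4\epsilon_{33}-4\epsilon_{39},\ \ \epsilon_{11}+2\epsilon_{33}+2\epsilon_{39},\ \ 2\epsilon_{33},\ \ 2\epsilon_{39}\big).$$

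The least diagonal entry is $2\epsilon_{39}$. Take $A=I+Y$ and $B=2I-X$. Then

$$\sigma(A)=(1+2\nu,\ 1+\mu,\ 1,\ 1),\qquad\sigma(B)=(2+\nu,\ 2,\ 2,\ 2-\mu),$$

and $B-A=I-C$. Hence

$$|\sigma_3(A)-\sigma_3(B)|=1>1-2\epsilon_{39}=\sigma_1(A-B).$$

The right side is the maximum of $\|(A-B)w\|_2$ over unit vectors $w$, which is the spectral norm as defined in [11].

For $p=1$, take $A=(I+Y)\oplus(3)$ and $B=((1+2\epsilon_{39})I-X)\oplus(2)$. Then $A-B=(C-2\epsilon_{39}I)\oplus(1)$ is diagonal and nonnegative, so

$$\sum_i\sigma_i(A-B)=\operatorname{Tr}(A-B)=\sum_i\big(\sigma_i(A)-\sigma_i(B)\big).$$

The term $\sigma_4(A)-\sigma_4(B)=-2\epsilon_{39}$ is negative. Taking absolute values of the terms therefore strictly increases the last sum. ∎

**Theorem 5.4.** *Let $n\ge4$, and let $i,j\ge1$ with $i+j\le n+1$. If $(i,j)$ is $(1,1)$, $(1,n)$ or $(n,1)$, then (2) holds over every ordered algebra whenever $X$, $Y$ and $X+Y$ are diagonalizable. For every other pair $(i,j)$, it fails for some such matrices of order $n$ over $\mathcal A$.*

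*Proof.* Put $k=n+2-i-j$. Inequality (2) is equivalent to

$$\lambda_i(X_1)+\lambda_j(X_2)+\lambda_k(X_3)\ge0\qquad\text{whenever }X_1+X_2+X_3=0.\tag{13}$$

The three listed pairs correspond to the permutations of $(i,j,k)=(1,1,n)$. For that triple, let $w$ be a unit eigenvector of $X_3$ for $\lambda_n(X_3)$. The left side of (13) is at least $w^*(X_1+X_2+X_3)w=0$.

On the other hand, (13) fails if the three matrices have exactly $i-1$, $j-1$ and $k-1$ positive eigenvalues and one of them has no zero eigenvalue. Apply Lemma 5.2 to (10). The numbers of positive eigenvalues of $(X,Y,-X-Y)$ are $(1,2,0)$ for $\beta=2$ and $(1,1,1)$ for $\beta=-2$. In both cases the third matrix has no zero eigenvalue.

We may permute the three matrices. We may also append to them the $1\times1$ blocks $2,-1,-1$ in any order. This raises one chosen count by 1 and creates no zero eigenvalue. Every triple of nonnegative integers with sum at least 3 and at most one zero dominates, entrywise, either $(1,1,1)$ or a permutation of $(1,2,0)$. So all the remaining triples $(i-1,j-1,k-1)$ are reached. ∎

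No shift of the index in (2) that depends only on $i$ and $j$ repairs it over all ordered algebras.

**Proposition 5.5.** *For each $n\ge4$ there are an ordered algebra and diagonalizable matrices $X,Y$ of order $n$, with two nonzero eigenvalues each, such that $X+Y$ is diagonal and*

$$\lambda_n(X+Y)>0=\lambda_2(X)+\lambda_3(Y).$$

*Proof.* Let $\ell=10^{n-1}$. Let $S$ consist of $\ell-2$, $\ell$, and the numbers $\ell+10^i$ and $\ell+10^i+1$ for $1\le i\le n-2$. Mark the triples $\{\ell,\ell+10^i,\ell+10^i\}$. Then $2\max S<3\min S$. Condition (U) holds because each of the sums $2\ell+10^i$ and $2\ell+2\cdot10^i$ comes from only one pair.

Put $\mu=\epsilon_\ell$, $\nu=\epsilon_{\ell-2}$, $x_i=\epsilon_{\ell+10^i}$ and $y_i=\epsilon_{\ell+10^i+1}$. As in (11), $\mu xx^\top-\nu yy^\top$ is diagonal, with the positive entries $\epsilon_{3\ell+2\cdot10^i}$. Apply Lemma 5.2 with $\beta=2$. ∎

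The proof of the trace inequality in [11] uses the Fan-Hoffman inequality $\lambda_i((Z+Z^*)/2)\le\sigma_i(Z)$. This step also fails over $\mathcal A$, although the trace inequality holds there.

**Proposition 5.6.** *There is a matrix $Z\in\mathcal A^{4\times4}$ with an SVD such that $H=(Z+Z^\top)/2$ is diagonalizable and $\lambda_3(H)>\sigma_3(Z)=0$.*

*Proof.* Use (10), and take the pairs (12) with parameters $(1,1,1,0)$ and $(-1,-1,1,0)$. The matrix $Z=\nu v_1v_2^\top-\mu u_1u_2^\top$ has singular values $\nu,\mu,0,0$. Since $\mu\tau=\epsilon_{34}$,

$$H=\begin{pmatrix}-\mu+\mu x^\top x&\epsilon_{34}\\\epsilon_{34}&\nu-\nu y^\top y\end{pmatrix}\oplus\operatorname{diag}(\epsilon_{33},\epsilon_{39}).$$

The element $\theta=\epsilon_{23}-\epsilon_{25}+\epsilon_{27}$ satisfies $\theta^2=0$ and $(\mu+\nu)\theta=\epsilon_{34}$. So the orthonormal vectors $(1,-\theta)^\top$ and $(\theta,1)^\top$ diagonalize the first block without changing its diagonal entries. Thus $\lambda_3(H)=\epsilon_{39}>0$. ∎

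The examples have a consequence for ordinary real symmetric matrices. Regard the entries of three $n\times n$ matrices $U_t$ and of three vectors $a^{(t)}$ as real variables. Let $\mathcal I$ be the ideal generated by the entries of the matrices $U_t^\top U_t-I$ and of $\sum_tU_t\operatorname{diag}(a^{(t)})U_t^\top$.

A *division-free certificate* for a polynomial $w$ is a finite list of polynomials $g_1,\dots,g_m$ with the following property. For every choice of signs, $w$ is congruent modulo $\mathcal I$ to a sum of products whose factors are squares, gaps $a^{(t)}_l-a^{(t)}_{l+1}$, or the chosen $\pm g_1,\dots,\pm g_m$. The signs represent case distinctions. Lemma 3.1 gives such a certificate for the trace inequality, with $m=0$.

**Corollary 5.7.** *Let $n\ge4$ and let $i,j,k\ge1$ satisfy $i+j+k=n+2$, with at most one of them equal to 1. Then Weyl's form $a_i^{(1)}+a_j^{(2)}+a_k^{(3)}$ has no division-free certificate of any degree.*

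*Proof.* Substitute the example of Theorem 5.4, and choose the signs that make the values $\pm g_l$ nonnegative in $\mathcal A$. A certificate would then give (13) for that example, a contradiction. ∎

**Remark 5.8.** No such examples exist over $\mathbb R[\epsilon]/(\epsilon^k)$ with $\epsilon>0$, so the three doubled products in $\mathcal A$ cannot all be undone. Over $\mathbb R[\epsilon]/(\epsilon^k)$ every unitary matrix is $U_{\sf st}\exp K$, with $K$ skew-Hermitian and infinitesimal. Replace $\epsilon$ by a small real $t>0$ in $K$ and in the eigenvalues or singular values. This gives ordinary quaternion matrices satisfying the given linear relation up to an error of order $t^k$.

Letting $t\downarrow0$ in the classical inequalities yields (2), the Fan-Hoffman inequality, and the weak majorization of $|\sigma(A)-\sigma(B)|$ by $\sigma(A-B)$. For $k=2$ and $A_{\sf st}=B_{\sf st}$, the last statement implies the inequality asked for in [11, Remark 5.3]. We claim no novelty for this lifting argument.

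## 6 Conclusion

For matrices having the required decompositions, the trace inequality of [11] holds over every ordered algebra. So does the Hoffman-Wielandt inequality for $p$th powers, for every integer $p\ge2$. In this generality it extends neither to the trace norm nor to the spectral norm, and only three of Weyl's inequalities remain in each order $n\ge4$. One algebra of dimension 24 shows all of these failures. We have not decided whether Weyl's inequalities can fail in order 3, nor which of Horn's other inequalities hold over every ordered algebra.

## References

[1] R. Bhatia. *Matrix Analysis*. Springer, New York, 1997.

[2] S. Cheng and H. Hu. Unitarily invariant norms on dual quaternion matrices. *Pacific Journal of Optimization*, 2024.

[3] D. Condurache. Arbitrary-order Hermite interpolation of rigid-motion jets via hyper-multidual quaternions. arXiv:2608.27000, 2026.

[4] K. Evans, M. Konikoff, J. J. Madden, R. Mathis and G. Whipple. Totally ordered commutative monoids. *Semigroup Forum*, 62:249–278, 2001.

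[5] K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proceedings of the National Academy of Sciences USA*, 35:652–655, 1949.

[6] W. Fulton. Eigenvalues, invariant factors, highest weights, and Schubert calculus. *Bulletin of the American Mathematical Society*, 37:209–249, 2000.

[7] M. Henriksen and J. R. Isbell. Lattice-ordered rings and function rings. *Pacific Journal of Mathematics*, 12:533–565, 1962.

[8] J. Hersch and B. Zwahlen. Évaluations par défaut pour une somme quelconque de valeurs propres $\gamma_k$ d'un opérateur $C=A+B$. *Comptes Rendus de l'Académie des Sciences Paris*, 254:1559–1561, 1962.

[9] J. R. Isbell. Notes on ordered rings. *Algebra Universalis*, 1:393–399, 1972.

[10] C. Ling, H. He and L. Qi. Singular values of dual quaternion matrices and their low-rank approximations. *Numerical Functional Analysis and Optimization*, 43:1423–1458, 2022.

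[11] C. Ling, H. He, L. Qi and T. Feng. von Neumann type trace inequality for dual quaternion matrices. arXiv preprint, first version April 2022.

[12] C. Ling, L. Qi and H. Yan. Minimax principle for right eigenvalues of dual quaternion matrices and their generalized inverses. arXiv:2203.03161, 2022.

[13] J. J. Madden. On $f$-rings that are not formally real. *Annales de la Faculté des Sciences de Toulouse, Mathématiques*, 19(S1):143–157, 2010.

[14] L. Mirsky. On the trace of matrix products. *Mathematische Nachrichten*, 20:171–174, 1959.

[15] L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*, 11:50–59, 1960.

[16] L. Qi, C. Ling and H. Yan. Dual quaternions and dual quaternion vectors. *Communications on Applied Mathematics and Computation*, 4:1494–1508, 2022.

[17] L. Qi and Z. Luo. Eigenvalues and singular values of dual quaternion matrices. *Pacific Journal of Optimization*, 19:257–272, 2023.

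[18] F. Zhang. Quaternions and matrices of quaternions. *Linear Algebra and its Applications*, 251:21–57, 1997.
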